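# Regret in Neural Collaborative Filtering Bandits: A Counterexample and a Short Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Ban, Qi, Wei and He (2022) state that their algorithm Meta-Ban has regret $O(\sqrt{T\log T})$ for arbitrary bounded reward functions, in any dimension. This theorem is false, so it has no proof at full strength. A short random-labelling argument shows that, under its hypotheses, the optimal worst-case regret with $k$ arms is $c_kT+o(T)$, where $c_k=(1-1/k)k^{-1/(k-1)}\ge 1/4$. The claimed rate also fails on a single noise-free instance in dimension two. We then prove a corrected statement for a simpler algorithm. If the rewards have bounded norm in a fixed feature space and the noise is small, the claimed bound holds with $\sqrt k$ in place of its last logarithmic factor. Neither added hypothesis can be dropped, and the factor $\sqrt k$ is necessary.

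## 1 Introduction

In a contextual bandit, a learner repeatedly picks one of several items and sees the reward of that item alone. When it serves many users, it may hope to learn faster by pooling their feedback.

Ban, Qi, Wei and He (2022), cited below as [BQWH], study this problem with unrestricted reward functions. Their main result, [BQWH, Theorem 5.3], bounds the regret of Meta-Ban by $O(\sqrt{T\log T})$. The bound contains neither the dimension nor any measure of the complexity of the rewards. Its proof relies on the ability of wide networks to fit all past observations.

Fitting the past does not suffice. The hypotheses ensure that no arm is seen twice, and nothing ties the reward of a new arm to those of earlier arms. This paper turns that observation into a disproof, and then proves what can be saved. Its contributions are as follows.

1. **Counterexample.** The claimed bound fails for every algorithm, Meta-Ban included. We find the exact leading term of the optimal regret (Theorem 5.1). Allowing constants that depend on the instance does not help (Theorem 5.2).
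2. **Corrected bound.** Under an added norm assumption, a simple algorithm has dimension-free regret, of order $\sqrt T$ when the noise is small (Theorem 5.4). This is a statement about a different algorithm under stronger hypotheses than in [BQWH].
3. **Limits of the repair.** The corrected bound is optimal in the noise-free case, and no $\sqrt T$ rate survives general bounded noise (Theorem 5.5).

Section 2 discusses earlier work, Section 3 states the problem, and Section 4 gives the algorithm. Section 5 contains the theorems, and Section 6 derives them from four lemmas proved in the appendices. The only outside tools are the inequalities of Markov, Hoeffding and Azuma.

## 2 Related Work

**Neural bandits.** The bounds of Zhou et al. (2020) and Zhang et al. (2021) depend on an effective dimension and on a norm of the reward function. Deb et al. (2023) show that those bounds can be $\Omega(T)$. Their criticism is the closest to this paper, but it concerns particular upper bounds, whereas Theorem 5.1 concerns the regret of every learner. Ban et al. (2024) give a successor to Meta-Ban whose bound has a data-dependent fitting term. That result is not examined here. We know of no earlier disproof of [BQWH, Theorem 5.3].

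**Impossibility results.** Random labelling is the classical no-free-lunch argument. Theorems 5.1(a) and 5.2 adapt its finite-sample and slow-rate forms (Devroye, Györfi and Lugosi, 1996, Chapter 7) to independent, separated arms. On each fixed i.i.d. instance, regret $o(T)$ is attainable (Blanchard, Hanneke and Jaillet, 2023), which is why Theorem 5.2 stops short of linear regret.

**Bandits via regression.** Theorem 5.4 combines known methods.

- The sampling rule and its analysis come from Abe and Long (1999), Abe, Biermann and Long (2003), and Foster and Rakhlin (2020). We use the normalization of Foster et al. (2020).
- The potential argument for gradient descent is that of Cesa-Bianchi, Long and Warmuth (1996).
- The split into shared and personal parameters follows Evgeniou and Pontil (2004).

Abe et al. (2003) already give dimension-free upper and lower bounds for linear rewards, including the rate $T^{3/4}$ for binary rewards. Theorem 5.5 is a lower bound in that spirit, arranged to satisfy the assumptions of [BQWH].

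## 3 Neural Collaborative Filtering Bandits

There are $n\ge2$ users and $k\ge2$ arms per round. An *instance* assigns to each user $u$ a law $\mathcal D_u$ of pairs $(\mathbf x,r)$, where $\mathbf x\in\mathbb R^d$ is a unit vector and $r\in[0,1]$.

Independently in each round $t$, a user $u_t$ is drawn uniformly, and $k$ pairs $(\mathbf x_{t,i},r_{t,i})$ are drawn independently from $\mathcal D_{u_t}$. The learner sees the user and the arms, chooses $i_t$, and observes the reward $r_t=r_{t,i_t}$ of $\mathbf x_t=\mathbf x_{t,i_t}$. Meta-Ban starts with one observation per user, so we allow $n$ preliminary rounds at no cost.

**Reward function.** Put $h_u(\mathbf x)=\mathbb E_{\mathcal D_u}[r\mid\mathbf x]$. The instance is *noise-free* if $r=h_u(\mathbf x)$. In [BQWH], users who agree on an arm form a group, and distinct groups must differ by a gap $\gamma$. In all our lower bounds the users are identical. There is then one group, and the gap condition holds for every $\gamma$.

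**Regret.** As in the proof of [BQWH, Theorem 5.3],
$$R_T=\sum_{t=1}^T\Big(\max_i h_{u_t}(\mathbf x_{t,i})-h_{u_t}(\mathbf x_t)\Big).$$

**Learners.** A *learner* is any randomized rule that chooses $i_t$ from what has been observed. It may know all problem parameters and the law of the arms. Meta-Ban is a learner for every choice of width, depth, step sizes and iteration counts.

**Separation.** In all, $K=k(T+n)$ arms are drawn. Let $\mathrm{Sep}(\rho)$ be the event that their pairwise distances all exceed $\rho$. Such separation is required by [BQWH, Assumption 5.2].

Separation cannot hold almost surely. The sphere is covered by finitely many sets of diameter at most $\rho$, so two i.i.d. arms lie in the same set with positive probability. An almost-sure reading would thus leave the theorem with no instances. We treat separation as a condition on the realized arms, and ask nothing of the algorithm when it fails. The theorem then implies the following.

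**Claim 3.1** ([BQWH, Theorem 5.3]). *Fix the network depth. There is a constant $C$ such that, for $\delta\in(0,1)$ and all small enough $\rho>0$, Meta-Ban with the prescribed tuning has the following property on every instance. With probability at least $1-\delta$, either $\mathrm{Sep}(\rho)$ fails or*
$$R_T\le C\Big(\sqrt{nT}+\sqrt{T\log(1/\delta)}\Big)\sqrt{\log(CTk/\delta)}.\tag{1}$$

**Notation.** Norms are Euclidean, $\mathbf e_j$ is the $j$-th basis vector, and $[k]=\{1,\dots,k\}$. Set
$$c_k=\max_{0\le q\le1}(q-q^k)=(1-1/k)\,k^{-1/(k-1)}.$$
Taking $q=1/2$ shows that $c_k\ge1/4$.

## 4 Proposed Algorithm

The algorithm below is used only in Theorem 5.4. It has two tasks: sharing information between users (C1), and exploring without a confidence bound (C2).

**Shared and personal parameters (C1).** Fix a feature map $\phi$ with $\|\phi(\mathbf x)\|\le1$. Examples are the last hidden layer of a network at initialization, or its gradient there, suitably normalized. The prediction for user $u$ is $\langle\Theta+\theta^u,\phi(\mathbf x)\rangle$, where $\Theta$ is shared and $\theta^u$ is personal.

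**Exploration (C2).** Given scores $s\in\mathbb R^k$ and $\kappa>0$, put
$$p_i=\frac1{\kappa(\tau-s_i)},\tag{2}$$
where $\tau>\max_i s_i$ is chosen so that $\sum_ip_i=1$. There is exactly one such $\tau$, since the sum decreases continuously from $\infty$ to $0$.

**Algorithm 1** (parameters $\eta\in(0,1]$ and $\kappa>0$). Set $\Theta=\theta^1=\dots=\theta^n=0$ and ignore the preliminary rounds. In round $t$:

1. Compute $y_{t,i}=\langle\Theta+\theta^{u_t},\phi(\mathbf x_{t,i})\rangle$ for $i\in[k]$, and clip it to $[0,1]$ to get $s_{t,i}$.
2. Draw $i_t$ from the distribution (2) for these scores, and observe $r_t$.
3. Subtract $\frac\eta2(y_{t,i_t}-r_t)\phi(\mathbf x_t)$ from both $\Theta$ and $\theta^{u_t}$.

## 5 Theoretical Analysis

We first determine what is true under the original hypotheses.

**Theorem 5.1** (Optimal regret). *Let $T\ge1$ and $\delta\in(0,1)$.*

*(a) For every learner there is a noise-free instance, with identical users and a linear reward function, on which with probability at least $1-\delta$ both $\mathrm{Sep}(1)$ holds and*
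$$R_T\ge c_kT-\sqrt{(T/2)\log(2/\delta)}.$$

*(b) On every instance, always playing the first arm gives $R_T\le c_kT+\sqrt{(T/2)\log(1/\delta)}$ with probability at least $1-\delta$.*

Fix $n$, $k$, $\rho\le 1$ and $\delta<1/2$, and let $T$ grow. The right side of (1) is $o(T)$, so part (a) shows that **Claim 3.1 is false**.

The instance in part (a) changes with $T$. The next theorem shows that the claim remains false if $C$ may depend on the dimension, or on the entire instance.

**Theorem 5.2** (One fixed instance). *Fix $n$, $k$, and a learner for each horizon $T$. There is one noise-free instance with $d=2$ and identical users on which, with probability tending to $1$ as $T\to\infty$, both $\mathrm{Sep}(T^{-4})$ holds and*
$$R_T\ge\frac{T}{8\,(4\log_2T)^k}.$$

A bound like (1) therefore needs an assumption on the rewards.

**Assumption 5.3** (Norm and noise). There are known numbers $B>0$ and $\sigma\in[0,1]$, and unknown vectors $\Theta_*,\theta_*^1,\dots,\theta_*^n$, with $\|\Theta_*\|^2+\sum_u\|\theta^u_*\|^2\le B^2$. Almost surely under each $\mathcal D_u$,
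$$h_u(\mathbf x)=\langle\Theta_*+\theta_*^u,\phi(\mathbf x)\rangle\quad\text{and}\quad|r-h_u(\mathbf x)|\le\sigma.$$

**Theorem 5.4** (Corrected bound). *Under Assumption 5.3, let $\delta\in(0,1)$ and set*
$$V=B^2+B\sigma\sqrt T+\log(3/\delta),\qquad\eta=\frac B{B+\sigma\sqrt T},\qquad\kappa=\sqrt{kT/V}.$$
*With probability at least $1-\delta$, Algorithm 1 has $R_T\le3\sqrt{kTV}$.*

**Theorem 5.5** (Limits of the repair). *Let $\phi(\mathbf x)=\mathbf x$, $T\ge\max\{n,26k\}$ and $\delta\in(0,1)$. In each case below, every learner has an instance that satisfies Assumption 5.3, has $\Pr(\mathrm{Sep}(1/2))\ge1-\delta$, and forces the stated regret.*

*(a) If $\sigma=0$ and $0<B\le\sqrt{T/k}$, then $\mathbb ER_T\ge B\sqrt{kT}/416$.*

*(b) If $\sigma=1$ and $B=1$, then $\mathbb ER_T\ge k^{1/3}T^{2/3}/144$.*

**Comparison with the claimed bound.** Suppose $h_u=\langle w_u,\phi\rangle$ with $\|w_u\|\le1$ for each $u$, and $\sigma\le\sqrt{n/T}$. Theorem 5.4 with $B=\sqrt n$ gives
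$$R_T\le3\Big(\sqrt{2nT}+\sqrt{T\log(3/\delta)}\Big)\sqrt k.$$
This has the form of (1), with $\sqrt k$ as the last factor. It needs no condition on width, separation or group gaps. Theorem 5.1(a) shows that the norm bound cannot be dropped. Theorem 5.5 shows the same for the factor $\sqrt k$ and for a restriction on the noise.

**Remark 5.6** (Where the original proof fails). According to [BQWH, Lemma 6.3], the prediction error $\mathbb E|f(\mathbf x;\theta)-r|$ of the trained network tends to zero. But if $r$ is a fair coin independent of $\mathbf x$, every predictor has error at least $1/2$.

The fault traces to [BQWH, Lemma D.3], which invokes Lemma 4.3 of Cao and Gu (2019). That lemma bounds the excess loss of $t$ stochastic gradient steps by $3LR\sqrt{t/(2\nu)}$. Here $L$ is the depth, $R$ is the scaled radius of the comparison class, and $\nu$ is a *small absolute constant*. The application sets $\nu=R^2$ with $R\ge t^3$. This inadmissible choice cancels $R$, the only measure of reward complexity in the bound.

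**Remark 5.7** (Averaged regret). One could replace the terms of $R_T$ by conditional expectations, for example given the initialization. This changes neither the mean nor the range $[0,T]$. With $\delta=0.01$, the claim would bound the mean on the instance of Theorem 5.1(a) by $0.02\,T+o(T)$. That mean is at least $T/5$ for large $T$, so this reading fails too.

## 6 Main Proofs

The disproof needs only the first lemma. It says that a learner can only guess the label of a cell it has never met.

**Lemma 6.1** (Fresh labels). *Let all arms be drawn from one law, on a set partitioned into countably many measurable cells. Let $q$ attain the maximum defining $c_k$. Label the cells independently, with $0$ with probability $q$ and with $1$ otherwise. The reward of an arm is the label of its cell.*

*Let $A$ be a union of cells, of total mass $a$, each of mass at most $\mu$. Let $\mathrm{Col}$ be the event that two of the $K$ arms lie in the same cell of $A$. For every learner and every $y$, with probability taken also over the labels,*
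$$\Pr(\mathrm{Col}\text{ or }R_T<y)\le K^2\mu/2+\Pr\big(\mathrm{Bin}(T,a^kc_k)<y\big).$$

The next two lemmas give the upper bound. One controls the errors on played arms, and the other converts them into regret.

**Lemma 6.2** (Prediction error). *In the setting of Theorem 5.4, put $\varepsilon_t=y_{t,i_t}-h_{u_t}(\mathbf x_t)$ and $\ell=\log(3/\delta)$. With probability at least $1-\delta/3$,*
$$\sum_{t=1}^T\varepsilon_t^2\le2B^2+3B\sigma\sqrt T+2\ell.$$

**Lemma 6.3** (One round). *Let $s,h\in\mathbb R^k$, and let $p$ be given by (2). Then*
$$\max_jh_j-\sum_ip_ih_i\le\frac k\kappa+\frac\kappa4\sum_ip_i(s_i-h_i)^2.$$

The last lemma provides hard instances of small norm.

**Lemma 6.4** (Rare labels). *Let $\alpha,\beta\in(0,1]$, $\delta\in(0,1)$, $n\le T$ and $k\le\beta T$. For every learner there is an instance with $h_u(\mathbf x)=\langle\Theta_*,\mathbf x\rangle$ for all $u$, such that*
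$$\|\Theta_*\|\le26\,\alpha\sqrt{\beta^3T/k},\qquad\mathbb ER_T\ge\alpha\beta T/16,\qquad\Pr(\mathrm{Sep}(1/2))\ge1-\delta.$$
*The instance is noise-free if $\beta=1$.*

**Proof of Theorem 5.1.** (a) Draw arms uniformly from $\mathbf e_1,\dots,\mathbf e_d$, where $d=\lceil K^2/\delta\rceil$, and let each point be a cell. A label vector $b$ gives the linear reward $\langle b,\mathbf x\rangle$.

Apply Lemma 6.1 with $a=1$, $\mu=1/d$ and $y=c_kT-\sqrt{(T/2)\log(2/\delta)}$. Both terms on its right side are at most $\delta/2$, the second by Hoeffding's inequality. Hence some fixed $b$ has $\Pr(\mathrm{Col}\text{ or }R_T<y\mid b)\le\delta$. Outside $\mathrm{Col}$, all pairwise distances equal $\sqrt2$.

(b) Let $F$ be the distribution function of $h_u(\mathbf x)$ under $\mathcal D_u$. Given $u_t=u$, the expected regret of the first arm is $\int_0^1(F(v)-F(v)^k)\,dv\le c_k$. The regrets of different rounds are independent and lie in $[0,1]$, so Hoeffding's inequality applies. ∎

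**Proof of Theorem 5.2.** Take $\mathbf x=(\cos v,\sin v)$ with $v$ uniform on $(0,1]$. Use the cells
$$I_j=\Big(\frac1{\log_2(j+1)},\ \frac1{\log_2j}\Big],\qquad j\ge2.$$
For $j\ge3$, the mean value theorem gives $|I_j|\le\ln2/(j\ln^2j)\le1/j$. So for $T\ge2$, Lemma 6.1 applies to $A=\bigcup_{j\ge T^4}I_j$ with $a=1/(4\log_2T)$ and $\mu=T^{-4}$. Take $y=a^kT/8$. Since $c_k\ge1/4$, Hoeffding's inequality bounds the binomial term by $\exp(-a^{2k}T/32)$.

Two arms satisfy $\|\mathbf x-\mathbf x'\|\ge|v-v'|/2$. They are therefore within $T^{-4}$ of each other with probability at most $4T^{-4}$.

Let $\pi_T(b)$ be the probability, given the labels $b$, that one of the two conclusions fails at horizon $T$. The estimates above give
$$\mathbb E\,\pi_T(b)\le\tfrac52K^2T^{-4}+\exp(-a^{2k}T/32).$$
This is summable in $T$, and the law of $b$ does not depend on $T$. Thus $\sum_T\pi_T(b)<\infty$ for almost every $b$. Any such $b$ gives the required instance. ∎

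**Proof of Theorem 5.4.** Let $\mathbb E_t$ denote expectation given the earlier rounds and the current user and arms. Put $Q_t=(s_{t,i_t}-h_{u_t}(\mathbf x_t))^2$. Clipping ensures $Q_t\le\min\{1,\varepsilon_t^2\}$.

The regret of each round lies in $[0,1]$. By the Azuma–Hoeffding inequality and Lemma 6.3, with probability at least $1-\delta/3$,
$$R_T\le\frac{kT}\kappa+\frac\kappa4\sum_t\mathbb E_tQ_t+\sqrt{T\ell/2}.$$

Since $e^{-v}\le1-v/2$ on $[0,1]$, we have $\mathbb E_t\exp(\frac12\mathbb E_tQ_t-Q_t)\le1$. The product of these exponentials thus has mean at most $1$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\sum_t\mathbb E_tQ_t\le2\sum_tQ_t+2\ell.$$

On the event of Lemma 6.2, the last expression is at most $6V$. Also $\sqrt{T\ell/2}\le\frac12\sqrt{kTV}$, because $k\ge2$. When all three events hold, $R_T\le(1+\frac32+\frac12)\sqrt{kTV}$. ∎

**Proof of Theorem 5.5.** Apply Lemma 6.4. For (a), take $\beta=1$ and $\alpha=B\sqrt{k/T}/26$. For (b), take $\alpha=1$ and $\beta=(k/(676T))^{1/3}$. In this case $T\ge26k$ gives $k\le\beta T$, and $676^{1/3}<9$ gives the constant. ∎

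## 7 Conclusion

The regret bound stated for Meta-Ban cannot be achieved by any algorithm. Under its hypotheses, no learner improves on the worst-case leading term of always playing the first arm. A dimension-free $\sqrt T$ bound does hold for rewards of bounded norm with small noise, and its proof needs one potential function and one inequality per round. Whether Meta-Ban itself satisfies such a bound under these added hypotheses is not settled here.

## Appendix A. Analysis for the Counterexample

**Proof of Lemma 6.1.** A given pair of arms shares a cell of $A$ with probability at most $\mu$. Hence $\Pr(\mathrm{Col})\le K^2\mu/2$.

Consider a second experiment in which every draw of an arm in $A$ receives its own independent label, with the same law as before. Arms outside $A$ keep the label of their cell. In both experiments, $R_T$ is the sum over rounds of the largest label offered minus the label chosen. Given any sequence of users and arms outside $\mathrm{Col}$, the $K$ labels have the same joint law in the two experiments. So the event "$R_T<y$ and not $\mathrm{Col}$" has the same probability in both.

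In the second experiment, let $Y_t$ indicate that all $k$ arms of round $t$ lie in $A$, the chosen arm has label $0$, and some other arm has label $1$. When all the arms lie in $A$, their labels are independent of the past and of the learner's choice. Therefore
$$\Pr(Y_t=1\mid Y_1,\dots,Y_{t-1})=a^k\,q\,(1-q^{k-1})=a^kc_k.$$
Thus $\sum_tY_t\sim\mathrm{Bin}(T,a^kc_k)$. Since $R_T\ge\sum_tY_t$, the lemma follows. ∎

## Appendix B. Analysis for the Corrected Bound

**Proof of Lemma 6.2.** Let $w_t=(\Theta,\theta^1,\dots,\theta^n)$ be the parameters at the start of round $t$, and define $w_*$ likewise. Let $z_t$ have $\phi(\mathbf x_t)$ in the shared block and in block $u_t$, and zeros elsewhere. Put $\zeta_t=r_t-h_{u_t}(\mathbf x_t)$. Then
$$\|z_t\|^2\le2,\qquad\varepsilon_t=\langle w_t-w_*,z_t\rangle,\qquad w_{t+1}=w_t-\tfrac\eta2(\varepsilon_t-\zeta_t)z_t.$$

The potential $\Phi_t=2\|w_t-w_*\|^2$ therefore satisfies
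$$\Phi_{t+1}-\Phi_t\le-2\eta\varepsilon_t(\varepsilon_t-\zeta_t)+\eta^2(\varepsilon_t-\zeta_t)^2=-\eta\varepsilon_t^2+2\eta(1-\eta)G_t+\eta^2\zeta_t^2,$$
where $G_t=\varepsilon_t\zeta_t-\varepsilon_t^2/2$. Summing, and using $\Phi_1\le2B^2$ and $\Phi_{T+1}\ge0$, gives
$$\sum_t\varepsilon_t^2\le\frac{2B^2}\eta+\eta\sigma^2T+2(1-\eta)\sum_tG_t.$$
By the choice of $\eta$, the first two terms total at most $2B^2+3B\sigma\sqrt T$.

It remains to show that $\sum_tG_t\le\ell$ with probability at least $1-\delta/3$. If $\sigma=0$, then $G_t\le0$. Otherwise, condition on the past and on the current user, arms and choice. Then $\varepsilon_t$ is fixed, while $\zeta_t$ has mean zero and lies in $[-\sigma,\sigma]$. By Hoeffding's lemma, $\exp(G_t/\sigma^2)$ has conditional mean at most $1$. Markov's inequality applied to the product gives $\sum_tG_t\le\sigma^2\ell\le\ell$ with probability at least $1-e^{-\ell}=1-\delta/3$. ∎

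**Proof of Lemma 6.3.** Fix $j$ and put $v_i=p_i-\mathbf 1[i=j]$. From (2), $s_i=\tau-1/(\kappa p_i)$, so $s_j-\sum_ip_is_i=(k-1/p_j)/\kappa$. Using the AM–GM inequality term by term,
$$h_j-\sum_ip_ih_i=\frac{k-1/p_j}\kappa+\sum_iv_i(s_i-h_i)\le\frac{k-1/p_j}\kappa+\frac1\kappa\sum_i\frac{v_i^2}{p_i}+\frac\kappa4\sum_ip_i(s_i-h_i)^2.$$
Since $\sum_iv_i^2/p_i=1/p_j-1$, the first two terms on the right total $(k-1)/\kappa$. ∎

## Appendix C. Analysis for the Limits of the Repair

**Proof of Lemma 6.4.** Let $M=\lceil20\beta T\rceil\le21\beta T$. An arm is $(\mathbf e_j+\mathbf e_{M+l})/\sqrt2$, where its *cell* $j\in[M]$ and its *tag* $l\in[\lceil K^2/\delta\rceil]$ are uniform and independent. With probability at least $1-\delta$ all tags differ, and then all pairwise distances are at least $1$.

Draw independent labels $b_j\sim\mathrm{Bernoulli}(1/k)$. An arm in cell $j$ pays $\alpha b_j\omega$, where $\omega\sim\mathrm{Bernoulli}(\beta)$ is drawn afresh. Its mean reward is $\alpha\beta b_j=\langle\Theta_*,\mathbf x\rangle$, with $\Theta_*=\sqrt2\,\alpha\beta\,(b,0)$. We first bound the regret averaged over $b$.

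*The chosen arm.* Reveal to the learner the value of $\omega$ after each play. Call a cell *exposed* once it has been played with $\omega=1$. Given the history, the labels of unexposed cells are still independent $\mathrm{Bernoulli}(1/k)$ variables.

Each round thus exposes a new cell of label $1$ with probability at most $\beta/k$. The expected number of such cells is always at most $\beta(T+n)/k\le2\beta T/k$. One of them is offered in a given round with probability at most $2\beta T/M$. Hence the chosen arm has label $1$ with probability at most $1/k+2\beta T/M$.

*The best arm.* If the $k$ arms occupy $k'$ cells, all their labels vanish with probability
$$(1-1/k)^{k'}\le(1-1/k)^k+(k-k')/k.$$
The number $k-k'$ is at most the number of pairs of arms that share a cell, whose mean is at most $k^2/(2M)$. Hence some arm has label $1$ with probability at least $1-(1-1/k)^k-k/(2M)$.

*The difference.* We have $1-(1-1/k)^k-1/k\ge1/4$. This is an equality for $k=2$, and for $k\ge3$ the left side exceeds $1-1/e-1/3$. Also $(k/2+2\beta T)/M\le1/8$, because $k\le\beta T$. Therefore $\mathbb ER_T\ge\alpha\beta T/8$.

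*Fixing the labels.* By Markov's inequality, $\sum_jb_j>16M/k$ has probability at most $1/16$. Since $R_T\le\alpha\beta T$, such labels contribute at most $\alpha\beta T/16$ to the mean. So some $b$ with $\sum_jb_j\le16M/k$ has $\mathbb E[R_T\mid b]\ge\alpha\beta T/16$. For this $b$,
$$\|\Theta_*\|^2\le32\,\alpha^2\beta^2M/k\le672\,\alpha^2\beta^3T/k\le26^2\alpha^2\beta^3T/k.\qquad∎$$
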